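# Utility-Optimal Random Access under Arbitrary Delays: A Sharp Fairness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask for which α-fair utilities a slotted random access network can be optimized by a local protocol despite arbitrary message delay, loss, and reordering. Call a protocol *delay-proof* if, from any initial state, it reaches any given accuracy in time proportional to the unknown delay bound. Suppose that each node has one outgoing link and that each rate involves at most $\Delta+1$ contending nodes. If $|1-\alpha|\Delta<\alpha$, we prove that the best response algorithm of Mohsenian-Rad, Huang, Chiang, and Wong is delay-proof on every such network. If $|1-\alpha|\Delta>\alpha$, we prove that no *forgetful* local protocol is delay-proof on all of them, even approximately. This class contains all memoryless local rules, with messages of any size, as well as damped best response. For nodes with several links, the positive result holds after adding to $\Delta$ a constant that depends only on the probability limits. Finally, on networks of subexponential growth with bounded parameters, a multi-hop best response is delay-proof for every $\alpha\ge1$.

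**Index Terms**—Network utility maximization, random access, α-fair utility, asynchronous convergence, impossibility results.

## I. INTRODUCTION

A distributed random access protocol tunes its transmission probabilities by exchanging control messages. These messages may arrive late, out of order, or not at all. One would like to reach the optimum without synchronization, and without a stepsize matched to a delay that nobody knows.

Mohsenian-Rad, Huang, Chiang, and Wong [1] proposed such a protocol for network utility maximization (NUM) with α-fair utilities [2]. It replaces the subgradient steps of [3] by a closed-form best response. On general topologies, however, its convergence was proved only under a condition containing the factor $\sqrt N$, where $N$ is the number of nodes [1, Theorem 8]. With one link per node, the certified range of α shrinks to the point $\alpha=1$ as the network grows. This leaves open both the true range of the algorithm and whether a better design could cover all α, or at least the convex range $\alpha\ge1$.

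We answer both questions. Suppose that each node has one link and that each rate involves at most $\Delta+1$ contending nodes. The boundary is
$$|1-\alpha|\,\Delta=\alpha. \tag{1}$$
First, below (1), the algorithm of [1] converges to the unique optimum for all peak rates, probability limits, and delays. For bounded parameters, its convergence time is linear in the delay and logarithmic in $N$. A version of this result covers several links per node. Second, above (1), the algorithm can oscillate forever on a star. Third, above (1), every local protocol whose nodes forget their past inputs fails, on some network, to converge in time proportional to the delay. Thus the algorithm of [1] already attains the best threshold in this class. Finally, for $\alpha\ge1$ the obstruction disappears on networks of subexponential growth with bounded parameters. We do not treat equality in (1).

Earlier work on asynchronous computation mostly concerns a *given* iteration. Bertsekas and Tsitsiklis [4] prove convergence using nested boxes, and we use that framework. Converses are known for linear iterations [5] and finite state spaces [6]. Asynchronous min-sum converges under scaled diagonal dominance [7], a condition related to graph covers in [8]. An obstruction to asynchronous dual updates is given in [9]. Our impossibility result instead concerns every protocol in a class. It combines the covering argument of Angluin [10] and the computation trees used in [7], [8] with a schedule under which one network imitates a much larger one. Our last result adapts the overlapping scheme of Shin, Zavala, and Anitescu [11].

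Section II gives the model and Section III the protocols. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

We use the model of [1], omitting nodes that only receive. Node $n$ has a set $\mathcal L_n$ of outgoing links. In each slot it transmits on link $i\in\mathcal L_n$ with probability $p_i$, and is silent with probability $q_n=1-\sum_{i\in\mathcal L_n}p_i$. Link $i$ has a peak rate $\gamma_i>0$ and a set $\mathcal N_i$ of interfering nodes, which excludes its transmitter. Its average rate is
$$r_i=\gamma_i\,p_i\prod_{s\in\mathcal N_i}q_s .$$
For $\alpha>0$, let $u(r)=r^{1-\alpha}/(1-\alpha)$, with $u(r)=\log r$ if $\alpha=1$. The problem is
$$\max\ \sum_i u(r_i)\quad\text{subject to}\quad p_i\ge P_n^{\min}\ (i\in\mathcal L_n),\quad q_n\ge1-P_n^{\max}, \tag{NUM}$$
where $0<|\mathcal L_n|P_n^{\min}\le P_n^{\max}<1$. Let $\gamma^{\min}$ and $\gamma^{\max}$ be the extreme peak rates, and put
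$$\sigma=\frac{1-\alpha}{\alpha},\qquad \Lambda=\max_n\max\Big\{\frac1{P_n^{\min}},\frac1{1-P_n^{\max}}\Big\}.$$
A network is *single-link* if every node has exactly one link.

**Definition 1:** A node is *passive* if its feasible set is a single point, or if it has one link and interferes with no link. In the latter case its optimal probability is always $P_n^{\max}$. All other nodes are *contending*. For an integer $\Delta\ge1$, a network is *$\Delta$-coupled* if, for each link, at most $\Delta+1$ nodes among its transmitter and interferers are contending.

In particular, a network is $\Delta$-coupled whenever $|\mathcal N_i|\le\Delta$ for all $i$. A node may interfere with any number of links.

Two nodes are *neighbors* if one interferes with a link of the other. Each node keeps one register per neighbor, holding the message last received from it. When activated, a node reads its registers, updates its probabilities, and sends messages.

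**Definition 2:** In an *$H$-schedule*, every node is activated at least once in any $H$ consecutive slots. At each time $t\ge H$, every register holds a message sent by the corresponding neighbor during $[t-H,t)$. Initial states, and register contents before time $H$, are arbitrary.

As in [4], messages need not arrive in order. The nodes do not know $H$.

**Definition 3:** A protocol is *ε-delay-proof* on a network if there is an integer $K$ with the following property. For every $H$, every $H$-schedule, and every $t\ge KH$, the vector $\mathbf p(t)$ is within ε, in the maximum norm, of an optimal solution of (NUM). The protocol is *delay-proof* if this holds for all $\varepsilon>0$.

The number $K$ may depend arbitrarily on the network and on ε.

## III. ALGORITHMS

### A. Best Response

The *options* of a node are its links and silence. Option $o$ has a probability $y_o$ and a floor $\ell_o$. These are $p_i$ and $P_n^{\min}$ for a link, and $q_n$ and $1-P_n^{\max}$ for silence. Let $\mathcal O_j$ consist of link $j$ and the silence options of the nodes in $\mathcal N_j$, so that $r_j=\gamma_j\prod_{o\in\mathcal O_j}y_o$. Define
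$$V_o=\sum_{j:\,o\in\mathcal O_j}\Big(\gamma_j\prod_{o'\in\mathcal O_j\setminus\{o\}}y_{o'}\Big)^{1-\alpha},\qquad v_o=V_o^{1/\alpha}. \tag{2}$$
As a function of one node's probabilities, the total utility is $\sum_oV_o\,u(y_o)$ plus a constant, where $o$ ranges over that node's options. If its floors sum to less than one, the Karush-Kuhn-Tucker conditions give the unique maximizer
$$Y_o(\mathbf v)=\max\{\ell_o,\ v_o/\mu(\mathbf v)\}, \tag{3}$$
where $\mu(\mathbf v)$ is the unique number for which these values sum to one. The function μ is nondecreasing and homogeneous of degree one. Hence $Y_o$ is nonincreasing in $v_{o'}$ for $o'\ne o$, and therefore nondecreasing in $v_o$.

*Algorithm BR* is Algorithm 2 of [1]. Node $s$ sends its neighbors $q_s$ and the quantities
$$m_{s,n}=\sum_{j\in\mathcal L_s:\,n\in\mathcal N_j}\Big(\gamma_jp_j\prod_{c\in\mathcal N_j\setminus\{n\}}q_c\Big)^{1-\alpha}.$$
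Each node evaluates (2) from its registers and applies (3). As in [1], it may update probabilities and messages at different times, each at least once in $H$ slots.

### B. Forgetful Local Protocols

**Definition 4:** A deterministic protocol is *local* if there is a radius $R_0$ such that each node's program depends only on α and on its *local data*. These data are the topology, parameters, and addresses within $R_0$ hops. Addresses are guaranteed distinct only within $2R_0$ hops.

The protocol is also *forgetful* if its messages lie in a metric space and each node has a continuous map $F_n$, determined by its local data, with the following property. When the registers are held at $x$ for $h$ consecutive activations, the node's probabilities and outgoing messages tend to $F_n(x)$ as $h\to\infty$, uniformly in $x$ and in the earlier state.

Every local rule that computes its outputs from its current registers alone is forgetful, as one sees by using the discrete metric on messages. There is no limit on message size or computation. Algorithm BR is forgetful. So is its damped version with any fixed stepsize in $(0,1]$ and messages confined to their feasible ranges.

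### C. Multi-Hop Best Response

In *Algorithm BR($R$)*, nodes relay their probabilities along shortest paths for $2R+2$ hops. Node $n$ maximizes the total utility over the probabilities of all nodes within $2R$ hops, holding the others at their last reported values. It adopts only its own part of the solution. For $\alpha\ge1$ this solution is unique. The protocol is local and forgetful.

## IV. CONVERGENCE, OPTIMALITY, AND ROBUSTNESS

### A. Below the Threshold

**Theorem 1:** There is a constant $c=c(\Lambda)$ for which the following holds. Consider a $\Delta$-coupled network, and suppose that either

(a) the network is single-link and $|1-\alpha|\,\Delta<\alpha$, or

(b) $|1-\alpha|\min\{2\Delta,\ \Delta+c\}<\alpha$.

Then (NUM) has a unique stationary point, which is its global optimum, and Algorithm BR is delay-proof. For $\varepsilon\le1/2$ one may take
$$K=O\Big(\log\frac{N\gamma^{\max}}{\varepsilon\,\gamma^{\min}}\Big),$$
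with an implied constant depending only on α, Λ, and $\max_i|\mathcal N_i|$.

Appendix A contains the proof. We enclose all values that stale messages can produce in a box. A maximum-norm estimate of its width gives only the condition with $2\Delta$. To reach the threshold, we construct a weighted sum of widths that the best response of a single-link node cannot increase, however large the box is.

### B. Above the Threshold

**Theorem 2:** Let $|1-\alpha|\,\Delta>\alpha$. Consider the single-link star with $\Delta$ leaves, in which the center and each leaf interfere with each other. For suitable peak rates, probability limits, and initial values, Algorithm BR oscillates forever under a schedule with bounded delays and no loss or reordering.

The proof is in Appendix B. This star has $\max_i|\mathcal N_i|=\Delta$, so for Algorithm BR the threshold is also exact in terms of the number of interferers. We next show that changing the messages or the update rule cannot move the threshold.

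**Theorem 3:** Let $|1-\alpha|\,\Delta>\alpha$. There is an $\varepsilon_0>0$, depending only on α and Δ, such that no forgetful local protocol is $\varepsilon_0$-delay-proof on all single-link $\Delta$-coupled networks.

The proof is in Appendix C. We build tree networks whose optimum at the root is dictated by arbitrarily distant leaves. Delays and reordering then make one fixed network behave like any of these trees. The links used have at most $\Delta+1$ interferers, and every link that has interferers has a passive transmitter.

Theorem 3 includes $\alpha>\Delta/(\Delta-1)$ for $\Delta\ge2$, where (NUM) is a strictly concave maximization. The obstruction there is therefore separate from non-convexity. The theorem does not cover protocols with persistent counters, such as synchronizers [12], or protocols that rely on globally unique addresses.

### C. Networks of Subexponential Growth

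The trees in Theorem 3 grow exponentially. For $\alpha\ge1$ this is essential.

**Theorem 4:** Fix $\alpha\ge1$, positive lower and upper bounds on the peak rates, an upper bound on Λ, and a function φ with $\log\varphi(R)/R\to0$. Consider the networks that obey these bounds and have at most $\varphi(R)$ nodes within $R$ hops of any node, for every $R$. For one fixed $R$, Algorithm BR($R$) is delay-proof on all of them, with $K=O(\log(1/\varepsilon))$ independently of $N$.

The proof is in Appendix D. The theorem applies to networks in the plane with bounded node density, link length, and interference range.

## V. EXAMPLES

### A. The Admissible Range

For single-link networks, Theorem 1 gives the following ranges. Theorems 2 and 3 apply to every α outside their closures.

| $\Delta$ | Example with nearest-neighbor interference | Range of α |
|---|---|---|
| 1 | pair of nodes | $(1/2,\infty)$ |
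| 2 | chain or ring | $(2/3,\,2)$ |
| 3 | honeycomb | $(3/4,\,3/2)$ |
| 4 | square grid | $(4/5,\,4/3)$ |

Harmonic mean fairness ($\alpha=2$) can thus make Algorithm BR oscillate on a star with four nodes. These are worst-case statements, and they are consistent with the convergence observed in the simulations of [1].

### B. Uniqueness Does Not Imply Convergence

Theorem 3 of [1] asserts that best response converges on a fully interfered network whenever its fixed point is unique. This needs a correction for $\alpha<1$, and we do not use it.

Take four single-link nodes with equal peak rates and $\alpha=1/3$. In log-odds coordinates, the logarithm of the total utility is stationary at $p_i=1/4$. Its Hessian there is $\frac49(\frac14I-\frac1{16}\mathbf 1\mathbf 1^T)-\frac18I\prec0$. Restrict the log-odds to a small interval centered at this point, so that the fixed point is unique. A simultaneous update sends common odds $x$ to $1/(27x^2)$ before clipping. Starting from an endpoint, the nodes therefore alternate between the two endpoints forever.

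## VI. CONCLUSIONS AND FUTURE WORK

For single-link $\Delta$-coupled networks, a delay-proof forgetful local protocol exists when $|1-\alpha|\Delta<\alpha$ and does not exist when $|1-\alpha|\Delta>\alpha$. Plain best response attains this threshold. For $\alpha\ge1$ and bounded parameters, wider neighborhoods overcome it on networks of subexponential growth.

Three questions remain: the case of equality, the exact threshold with several links per node, and whether Theorem 3 holds when messages always arrive in order.

## APPENDIX

### A. Proof of Theorem 1

Passive nodes hold their final probabilities after one activation. We absorb their factors into the peak rates and delete their options. This changes $\gamma^{\max}/\gamma^{\min}$ by a factor bounded in terms of Λ and $\max_i|\mathcal N_i|$. Now $|\mathcal O_j|\le\Delta+1$ for every link $j$.

*1) Nested boxes.* A box $\mathcal B=\prod_o[y_o^-,y_o^+]$ treats all options as independent coordinates. Let $V_o^\pm$ be the extreme values of (2) over $\mathcal B$, let $v_o^\pm=(V_o^\pm)^{1/\alpha}$, and define the widths
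$$a_o=\log(y_o^+/y_o^-),\qquad A_o=\log(v_o^+/v_o^-).$$
The *successor* $\hat{\mathcal B}$ has intervals
$$[\hat y_o^-,\hat y_o^+]=[\,Y_o(v_o^-,\mathbf v_{-o}^+),\ Y_o(v_o^+,\mathbf v_{-o}^-)\,]$$
and widths $\hat a_o$. Here $\mathbf v_{-o}$ lists the other options of the same node.

Start from $\mathcal B_0=\prod_o[\ell_o,1]$ and put $\mathcal B_{k+1}=\hat{\mathcal B}_k$. A silence option that belongs to no $\mathcal O_j$ has $v_o=0$ and stays at its floor. We give it the interval $\{\ell_o\}$ and set $A_o=0$. Taking successors preserves inclusion and $\mathcal B_1\subseteq\mathcal B_0$, so the boxes are nested.

Every stationary point is a fixed point of (2)–(3), and so lies in every $\mathcal B_k$. In particular, this holds for every global optimum.

Suppose that all probabilities lie in $\mathcal B_k$ from time $t$ on. Then so do all stored values $q_s$ from time $t+H$. From time $t+2H$, each evaluation of (2) lies in $[V_o^-,V_o^+]$, because all its summands are extremal at the same two corners of the box. From time $t+3H$, all probabilities lie in $\mathcal B_{k+1}$. Thus the state lies in $\mathcal B_k$ at all times $t\ge(3k+1)H$. It remains to show that the widths decay geometrically.

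Fix $\mathcal B=\mathcal B_k$. Define
$$\omega_j=\min_{\mathcal B}r_j^{1-\alpha},\qquad \Omega_o=\sum_{j:\,o\in\mathcal O_j}\omega_j=V_o^-\min_{y\in[y_o^-,y_o^+]}y^{1-\alpha},\qquad \hat\Omega_o=V_o^-\min_{y\in[\hat y_o^-,\hat y_o^+]}y^{1-\alpha}.$$
By (2), whenever $\Omega_o>0$,
$$e^{\alpha A_o}=\sum_{j:\,o\in\mathcal O_j}\frac{\omega_j}{\Omega_o}\,e^{\alpha B_{jo}},\qquad B_{jo}=|\sigma|\sum_{o'\in\mathcal O_j\setminus\{o\}}a_{o'}. \tag{4}$$
Hence $\max A_o\le|\sigma|\Delta\max a_o$. In particular, $A_o\le\log\Lambda$.

By (3) and the properties of μ, we also have $\max\hat a_o\le2\max A_o$. This proves the theorem when $2|\sigma|\Delta<1$.

From now on, assume
$$\theta:=|\sigma|(\Delta+c)<1,$$
where $c=0$ in case (a), and $c=c(\Lambda)\ge1$ is chosen below in case (b). Put $\zeta_o=1+c$ if $o$ is a link of a node with several links, and $\zeta_o=1$ otherwise.

*2) Measuring a width.* With $\kappa=\max\{\alpha,1\}$, let
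$$f(a)=\int_0^a e^{\kappa s}(1-e^{-s})\,ds,\qquad a\ge0.$$
The ratio $f'(a)/a=e^{(\kappa-1)a}(e^a-1)/a$ is nondecreasing. Thus $f$ is convex, and
$$f(a/\zeta)\le f(a)/\zeta^2\qquad(\zeta\ge1). \tag{5}$$
The function $e^{-\alpha a}f'(a)$ is also nondecreasing, so $f$ is convex as a function of $e^{\alpha a}$. The corresponding tangent inequality is
$$f(A)-f(a)\ge f'(a)\,\frac{e^{\alpha(A-a)}-1}{\alpha}\qquad(a,A\ge0). \tag{6}$$

**Lemma 1:** $\displaystyle\sum_o\zeta_o\Omega_of(A_o)\le\theta\sum_o\zeta_o^{-1}\Omega_of(a_o)$.

*Proof:* Jensen's inequality applied to (4) gives
$$\Omega_of(A_o)\le\sum_{j:\,o\in\mathcal O_j}\omega_jf(B_{jo}).$$
Each $\mathcal O_j$ contains at most one link option. Therefore, for each $o\in\mathcal O_j$,
$$|\sigma|\sum_{o'\in\mathcal O_j\setminus\{o\}}\zeta_{o'}\le\theta<1. \tag{7}$$
Convexity, $f(0)=0$, and (5) now yield
$$f(B_{jo})\le\sum_{o'\ne o}|\sigma|\zeta_{o'}f(a_{o'}/\zeta_{o'})\le|\sigma|\sum_{o'\ne o}\zeta_{o'}^{-1}f(a_{o'}).$$
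Multiply by $\zeta_o$, sum over $o\in\mathcal O_j$, and use (7) again to obtain
$$\sum_{o\in\mathcal O_j}\zeta_of(B_{jo})\le\theta\sum_{o\in\mathcal O_j}\zeta_o^{-1}f(a_o).$$
Multiplying by $\omega_j$ and summing over $j$ completes the proof. ∎

*3) The inequality at a node.* The next lemma is the main step.

**Lemma 2:** With $c(\Lambda)$ large enough in case (b), the options of each contending node satisfy
$$\sum_o\zeta_o^{-1}\hat\Omega_of(\hat a_o)\le\sum_o\zeta_o\hat\Omega_of(A_o).$$

*Proof:* Denote silence by $0$ and the node's links by $i$. Let $\mathbf v'$ have entries $v_0^+$ and $v_i^-$. Let $\mathbf v''$ have entries $v_0^-$ and $v_i^+$. Write $\mu'=\mu(\mathbf v')$ and $\mu''=\mu(\mathbf v'')$, and set
$$(s_0,t_0)=(Y_0(\mathbf v''),Y_0(\mathbf v')),\qquad(s_i,t_i)=(Y_i(\mathbf v'),Y_i(\mathbf v'')).$$
Define
$$\delta_o=t_o-s_o,\qquad b_o=\max\{\log(t_o/s_o),0\},\qquad W_o=V_o^-\min\{s_o^{1-\alpha},t_o^{1-\alpha}\}.$$
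Since probabilities sum to one, $\delta_0=\sum_i\delta_i$. By monotonicity, $\delta_0\ge0$. We first show that
$$\sum_oW_of(b_o)\le\sum_oW_of(A_o). \tag{8}$$

Consider a link with $\delta_i>0$. Then $t_i$ is above its floor, so $t_i=v_i^+/\mu''$. Also, $\nu:=v_i^-/s_i\le\mu'$. Direct substitution, for both $\alpha\le1$ and $\alpha\ge1$, gives
$$e^{A_i-b_i}=\mu''/\nu,\qquad W_if'(b_i)=\nu^\alpha\delta_i.$$
Put $E=((\mu'')^\alpha-(\mu')^\alpha)/\alpha$. By (6),
$$W_i[f(A_i)-f(b_i)]\ge\delta_i\,\frac{(\mu'')^\alpha-\nu^\alpha}{\alpha}\ge\delta_iE.$$
If $\delta_0>0$, the same argument with $\mu'$ and $\mu''$ exchanged gives $W_0[f(A_0)-f(b_0)]\ge-\delta_0E$. Options with $\delta_o\le0$ have $b_o=0$ and contribute nonnegatively. Hence
$$\sum_oW_o[f(A_o)-f(b_o)]\ge E\Big(\sum_i\max\{\delta_i,0\}-\delta_0\Big).$$
If $E\ge0$, the right side is nonnegative. If $E<0$, then $\mu''<\mu'$, so every $\delta_i\ge0$ and the right side is zero. This proves (8).

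For silence, and for the link of a single-link node, $[s_o,t_o]$ is exactly the successor interval. Thus (8) is the lemma for single-link nodes.

Now let the node have several links. Since $c\ge1$ and $\theta<1$, we have $2/3<\alpha<2$. In the rest of this proof, constants depend only on Λ. The node has at most Λ links, and $f(a)$ is comparable to $a^2$ on $[0,\log\Lambda]$.

Call link $i$ *relevant* if $\hat y_i^+>\ell_i$. Any other link stays at its floor throughout $[\mathbf v^-,\mathbf v^+]$. It has $\hat a_i=0$, and its coordinate has no effect on μ there.

Let $A_*$ be the largest $A_i$ among relevant links, or zero if there are none. Changing the other link coordinates within their intervals changes μ, and hence $Y_i$, by a factor of at most $e^{A_*}$. Thus $\hat y_i^+\le e^{A_*}t_i$ and $\hat y_i^-\ge e^{-A_*}s_i$, which gives
$$\hat a_i\le b_i+2A_*. \tag{9}$$

A relevant link satisfies $v_i^+\ge\mu(\mathbf v^-)/\Lambda$. Since $A_i\le\log\Lambda$, it follows that
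$$\mu(\mathbf v^-)/\Lambda^2\le v_i^-\le\mu(\mathbf v^-).$$
All probabilities lie in $[1/\Lambda,1]$, so the weights $W_i$ and $\hat\Omega_i$ of all relevant links are comparable. By (9), there is a constant $C\ge1$ such that $W_i\le C\hat\Omega_i$ for every link, and
$$\sum_i\hat\Omega_if(\hat a_i)\le C\sum_i\big[W_if(b_i)+\hat\Omega_if(A_i)\big].$$
Combining this with (8) gives
$$\hat\Omega_0f(\hat a_0)+C^{-1}\sum_i\hat\Omega_if(\hat a_i)\le\hat\Omega_0f(A_0)+(C+1)\sum_i\hat\Omega_if(A_i).$$
Take $c=C$. ∎

*4) Geometric decay.* The two lemmas use different weights, and we now account for the difference. Let $d_o=a_o-\hat a_o\ge0$. Since the boxes are nested,
$$\Omega_o\le\hat\Omega_o\le e^{|1-\alpha|d_o}\,\Omega_o.$$
Put $S=\sum_o\zeta_o^{-1}\Omega_of(a_o)$. Lemmas 1 and 2 give
$$(1-\theta)S\le\sum_o\zeta_o^{-1}\Omega_o[f(a_o)-f(\hat a_o)]+\sum_o\zeta_o\Omega_o\big(e^{|1-\alpha|d_o}-1\big)f(A_o). \tag{10}$$

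Define a norm, independent of $k$, by
$$\|\mathbf a\|^2=\sum_ow_oa_o^2,\qquad w_o=\sum_{j:\,o\in\mathcal O_j}\gamma_j^{1-\alpha}.$$
Options with $w_o=0$ have zero width and are omitted. Below, $\lesssim$ hides constants depending only on α, Λ, and $\max_i|\mathcal N_i|$.

Each $\Omega_o$ is comparable to $w_o$, and all widths are at most $\log\Lambda$. Hence $S$ is comparable to $\|\mathbf a\|^2$, and Lemma 1 gives $\|\mathbf A\|\lesssim\|\mathbf a\|$. By (10) and the Cauchy-Schwarz inequality,
$$\|\mathbf a\|^2\lesssim\sum_ow_od_o(a_o+A_o)\lesssim\|\mathbf d\|\,\|\mathbf a\|.$$
Thus $\|\mathbf d\|\ge\eta\|\mathbf a\|$ for a constant $\eta\in(0,1)$. As $\mathbf a=\hat{\mathbf a}+\mathbf d$ with both terms nonnegative,
$$\|\hat{\mathbf a}\|^2\le\|\mathbf a\|^2-\|\mathbf d\|^2\le(1-\eta^2)\|\mathbf a\|^2.$$
There are at most $\Lambda N$ links, so the widths of $\mathcal B_k$ satisfy
$$\max_oa_o^2\lesssim N(\gamma^{\max}/\gamma^{\min})^{|1-\alpha|}(1-\eta^2)^k.$$
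The boxes shrink to one point. This proves uniqueness and the bound on $K$. ∎

### B. Proof of Theorem 2

Label the center $0$ and give all leaves the same peak rate. Choose $\tau\in(0,1)$ so that $|\sigma|(\Delta-(\Delta-1)\tau)>1$. Use the coordinates $\xi_0=\log(p_0/q_0)$ and $\xi_s=\log(q_s/p_s)$ for the leaves $s$.

Consider the point $\boldsymbol\xi^*$ at which $q_s=\tau$ and $p_0/q_0=\tau/(\Delta(1-\tau))$. Choose $\gamma_0$ so that $(r_0/r_s)^{1-\alpha}=\tau/(1-\tau)$ there. At each node, $y_o$ is then proportional to $\sum_{j:\,o\in\mathcal O_j}r_j^{1-\alpha}=V_oy_o^{1-\alpha}$. Hence $\boldsymbol\xi^*$ is a fixed point of the unconstrained best response.

When the leaves agree, the unconstrained responses are
$$\xi_0\leftarrow\sigma(\Delta\log q_s-\log p_s)+\text{const},\qquad\xi_s\leftarrow\sigma(\xi_0+(\Delta-1)\log q_s)+\text{const}.$$
At $\boldsymbol\xi^*$, each has derivative $\sigma(\Delta-(\Delta-1)\tau)$ in the direction $\mathbf 1$. Choose the probability limits so that $|\xi_n-\xi_n^*|\le\delta$. For small δ, the constrained response to the corner $\boldsymbol\xi^*\pm\delta\mathbf 1$ is the corner $\boldsymbol\xi^*\pm\operatorname{sgn}(\sigma)\delta\mathbf 1$.

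If $\alpha>1$, the two corners are exchanged. Let the nodes repeatedly update their probabilities together, then exchange the values $q$, and then exchange the values $m$. The state alternates forever.

If $\alpha<1$, both corners are fixed points. Activate all nodes in every slot and delay every message by exactly two slots. Initialize the even slots with the messages of one corner and the odd slots with those of the other. Again the state alternates forever. ∎

### C. Proof of Theorem 3

*1) The networks.* We use two kinds of single-link nodes.

- A *hub* has a link with no interferers. It interferes with the links of $d$ probes.
- A *probe* interferes with nothing. Its link has $\Delta+1$ hubs as interferers. It has peak rate $2$ and probability limits $1/4$ and $1/2$.

Probes are passive, so these networks are $\Delta$-coupled. At any optimum, a probe's rate is the product of the silence probabilities of its hubs.

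For a hub, write $\xi=\log(q/p)$ and $q(\xi)=e^\xi/(1+e^\xi)$. Choose $\tau\in(0,1)$ with $|\sigma|\Delta(1-\tau)>1$, and define $\xi^*$ by $q(\xi^*)=\tau$. Since $(\log q)'(\xi^*)=1-\tau$, there is a $\delta>0$ such that
$$|\sigma|\Delta\,\big|\log q(\xi^*\pm\delta)-\log\tau\big|>\delta. \tag{11}$$
Restrict each hub to $[\xi^*-\delta,\xi^*+\delta]$. Let $g$ be the difference between its transmission probabilities at the two endpoints, and put $\varepsilon_0=g/5$.

For each $d$, choose the hub peak rate so that the response to other hubs at $\xi^*$ is $\xi^*$. This is possible because $\alpha\ne1$. The unconstrained response of hub $n$ is then
$$\xi^*+\frac1\alpha\log\Big[\frac1d\sum_{j:\,n\in\mathcal N_j}\ \prod_{s\in\mathcal N_j\setminus\{n\}}(q_s/\tau)^{1-\alpha}\Big]. \tag{12}$$
Suppose that, in at least $d-1$ of these probes, all other hubs are at $\xi^*+e\delta$, where $e\in\{-1,1\}$. As $d\to\infty$, (12) tends to $\xi^*+\sigma\Delta(\log q(\xi^*+e\delta)-\log\tau)$, uniformly in the values in the remaining probe. By (11), we can fix $d\ge2$ with the following property:

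(∗) In this situation, the unconstrained response lies strictly outside the interval, and the best response is $\xi^*+\operatorname{sgn}(\sigma)e\delta$.

Assume, for a contradiction, that a forgetful protocol of radius $R_0$ is $\varepsilon_0$-delay-proof on all single-link $\Delta$-coupled networks.

For any two degrees of at least two, there are finite bipartite graphs with these degrees on the two sides and arbitrarily large girth [13]. Let $G$ be a hub-probe network on such a graph, with girth greater than $2R_0+2$ and distinct addresses. Fix a hub ρ.

We arrange that all optima of $G$ have the same coordinate $p_\rho^*$. The optimal value is a convex function of $\gamma_\rho^{1-\alpha}$, and each optimum supplies the subgradient $u(p_\rho)$. It therefore suffices to move $\gamma_\rho$ to a point of differentiability. A small enough move preserves (∗).

Let $K_G$ be the constant of Definition 3 for $G$, and put $R=2K_G$. Choose $m$ with $2m>R+R_0+1$. Let $T$ be the tree of non-backtracking walks of length at most $2m$ from ρ, with root $\tilde\rho$. Let π map each walk to its endpoint. Each node of $T$ inherits the address and parameters of its image, except that the hubs at depth $2m$ are all pinned, by $P^{\min}=P^{\max}$, at $\xi^*+e\delta$.

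The network $T$ is single-link and $\Delta$-coupled. By the girth condition, its addresses are distinct within $2R_0$ hops. Every node within $R$ hops of $\tilde\rho$ has the same local data as its image.

At an optimum, every node plays its best response. Applying (∗) from the leaves upward shows that the root of $T$ is at $\xi^*+\operatorname{sgn}(\sigma)^me\delta$ in every optimum. We choose $e$ so that the corresponding probability $p_T^*$ satisfies
$$|p_T^*-p_\rho^*|\ge g/2. \tag{13}$$

*2) Simulation by delays.* Define an *ideal run* $z^0,z^1,\dots$ on $T$. Here $z^0$ is an arbitrary assignment of messages. In $z^k$, each node ν outputs $F_\nu$ applied to the messages addressed to it in $z^{k-1}$. Let $x_k$ be the probability of the root in $z^k$.

**Lemma 3:** For any integer $k_0\ge0$ and any $\eta>0$, there are an integer $D$ and a $2D$-schedule on $G$ under which $|p_\rho(RD)-x_{k_0+R}|\le\eta$. The same statement holds on $T$ itself, at $\tilde\rho$, with $R$ replaced by any positive integer.

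*Proof:* Activate every node in every slot. Use $R$ phases. Each phase contains one block of $h$ slots for each node of $T$, with the block of $\tilde\rho$ last. A phase thus has length $D=h|T|$.

Consider block ν of phase $k$, where ν is within $R-k$ hops of the root. During this block, hold the registers of $\pi(\nu)$ fixed as follows.

- If $k=1$, they contain the messages addressed to ν in $z^{k_0}$. This is allowed because early register contents are arbitrary.
- If $k>1$, then for each neighbor $\nu'$ of ν, the register for $\pi(\nu')$ contains the message sent by $\pi(\nu')$ at the end of block $\nu'$ of phase $k-1$.

The map π is a bijection from the neighbors of ν to those of $\pi(\nu)$, so this specifies each register once. In all other cases, a register holds the message sent in the preceding slot. Every message used is at most $2D$ slots old, so this is a $2D$-schedule.

We claim that, as $h\to\infty$, the outputs of $\pi(\nu)$ at the end of such a block tend to the outputs of ν in $z^{k_0+k}$. The two nodes have the same local data and hence the same map $F_\nu$. For $k=1$, the claim is forgetfulness. For $k>1$, every neighbor of ν is within $R-(k-1)$ hops of the root, so the held inputs converge by induction. Uniform forgetfulness and continuity of $F_\nu$ then give the claim.

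Take $k=R$ and $\nu=\tilde\rho$. For the statement on $T$, use the identity in place of π. ∎

*3) Conclusion.* Let $K_T$ be the constant of Definition 3 for $T$. Apply Lemma 3 on $T$ with $k_0=0$ and $k\ge2K_T$ phases. The final time $kD$ is at least $K_T\cdot2D$. Letting $\eta\to0$ gives
$$|x_k-p_T^*|\le\varepsilon_0\qquad(k\ge2K_T).$$
Next apply Lemma 3 on $G$ with $k_0=2K_T$. Since $RD=K_G\cdot2D$, we obtain $|x_{k_0+R}-p_\rho^*|\le\varepsilon_0$. Hence $|p_T^*-p_\rho^*|\le2g/5$, which contradicts (13). ∎

### D. Proof of Theorem 4

Let $\Phi=-\sum_iu(r_i)$, and use Euclidean norms. For $\alpha\ge1$, the term $-u(r_i)$ is a convex function of $\log r_i$, with derivative $-r_i^{1-\alpha}$. Its Hessian in $\mathbf p$ is therefore at least
$$r_i^{1-\alpha}(-\nabla^2\log r_i)\succeq(\gamma^{\max})^{1-\alpha}\,\mathbf e_i\mathbf e_i^T.$$
Each row of $\nabla^2\Phi$ also has a bounded number of nonzero entries, each of bounded size. Thus $\lambda I\preceq\nabla^2\Phi\preceq MI$ on the feasible set, with constants $0<\lambda<M$ common to the whole class. Let $\mathbf p^*$ be the unique optimum.

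Fix a node $n$, and let $\mathcal S$ be the set of nodes within $2R$ hops of it. Two nodes appear in the same term of Φ only if they are within two hops of each other. The subproblem of node $n$ therefore depends only on the reported values $\mathbf z$ of the set $\partial\mathcal S$ of nodes at distance $2R+1$ or $2R+2$. Let $\hat{\mathbf p}$ be its solution. For $\mathbf z=\mathbf p^*_{\partial\mathcal S}$ the solution is $\mathbf p^*_{\mathcal S}$, so strong convexity gives
$$\|\hat{\mathbf p}-\mathbf p^*_{\mathcal S}\|\le\frac M\lambda\,\|\mathbf z-\mathbf p^*_{\partial\mathcal S}\|.$$

Projected gradient descent on this subproblem, with step $1/M$, contracts toward $\hat{\mathbf p}$ by the factor $1-\lambda/M$. Start it at $\mathbf p^*_{\mathcal S}$. The projection acts separately at each node, so the effect of $\mathbf z$ travels inward by at most two hops per step. After $R$ steps, node $n$ still has the value $\mathbf p_n^*$. Consequently,
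$$\|\hat{\mathbf p}_n-\mathbf p_n^*\|\le\frac M\lambda\Big(1-\frac\lambda M\Big)^R\sqrt{\varphi(2R+2)}\ \max_{s\in\partial\mathcal S}\|\mathbf z_s-\mathbf p_s^*\|.$$

By subexponential growth, we can fix $R$ so that the coefficient is at most $1/2$. After an initial period of $O(RH)$ slots, every reported value is at most $(2R+2)H$ slots old. The bound on the largest error then halves every $(2R+3)H$ slots. ∎

## REFERENCES

[1] A. H. Mohsenian-Rad, J. Huang, M. Chiang, and V. W. S. Wong, "Utility-optimal random access: Reduced complexity, fast convergence, and robust performance," *IEEE Trans. Wireless Communications*, vol. 8, pp. 898–911, 2009.

[2] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, pp. 556–567, 2000.

[3] J.-W. Lee, M. Chiang, and A. R. Calderbank, "Utility-optimal random-access control," *IEEE Trans. Wireless Communications*, vol. 6, pp. 2741–2751, 2007.

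[4] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[5] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and Its Applications*, vol. 2, pp. 199–222, 1969.

[6] A. Üresin and M. Dubois, "Parallel asynchronous algorithms for discrete data," *J. ACM*, vol. 37, pp. 588–606, 1990.

[7] C. C. Moallemi and B. Van Roy, "Convergence of the min-sum algorithm for convex optimization," arXiv:0705.4253, 2007.

[8] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," arXiv:1212.0171, 2012.

[9] K. Hendrickson and M. Hale, "Totally asynchronous primal-dual convex optimization in blocks," arXiv:2107.10338, 2021.

[10] D. Angluin, "Local and global properties in networks of processors," in *Proc. ACM STOC*, 1980.

[11] S. Shin, V. M. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," arXiv:1810.00491, 2018.

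[12] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, pp. 804–823, 1985.

[13] Z. Füredi, F. Lazebnik, Á. Seress, V. A. Ustimenko, and A. J. Woldar, "Graphs of prescribed girth and bi-degree," *J. Combinatorial Theory, Series B*, vol. 64, pp. 228–239, 1995.
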